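\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\PR}{\mathrm{Pr}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}

\title{Tight Approximation of Deceptive Certificate Selection\\ and Densest Subhypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an interactive classifier, a prover justifies each decision by showing a certificate to a verifier. If the two collude, they may pass an audit of completeness and soundness with certificates that say little about the class. W\"aldchen showed that the least informative such strategy is hard to approximate, and asked for an algorithm that matches a hardness bound.

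We give such an algorithm for datasets in which every certificate occurs in at most $r$ of the $n$ out-class datapoints, for any constant $r$. Starting from a classifier that passes the audit with a factor two to spare, it achieves the ratio $\cO(n^{(r-1)/4+\epsilon})$ in randomised polynomial time. The exponent is optimal under the Hypergraph Dense-vs-Random conjecture. As a special case, we obtain the same ratio for \textsc{Densest-$k$-Subhypergraph} of rank $r$. This reaches the log-density threshold on worst-case hypergraphs of every fixed rank, which answers a question of Chlamt\'a\v{c}, Dinitz, Konrad, Kortsarz and Rabanca. For $r=3$, it lowers their exponent from about $0.698$ to $1/2$.

\medskip\noindent\textbf{Keywords:} Merlin-Arthur classifiers, Formal Interpretability, Approximation Algorithms, Log-Density Threshold
\end{abstract}

\section{Introduction}

An explanation is of use to an auditor only if the owner of the classifier cannot fake it. Widely used feature attribution methods fail this test~\cite{slack}. Formal approaches to interpretability aim for guarantees that hold against a dishonest owner, and one way to obtain them is to argue that cheating is computationally expensive. To judge such an argument, one has to know how much cheating remains possible in polynomial time.

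\subsection{Interactive Classification and Deception}

An interactive classifier consists of a prover, Merlin, who picks a feature of the input, and a verifier, Arthur, who decides from that feature alone. High accuracy does not make the feature informative, since the two can agree on a code~\cite{yu}. One therefore also requires that an adversarial prover rarely fools Arthur~\cite{chang,merlin}. W\"aldchen et al.~\cite{merlin} turn this requirement into a lower bound on the precision of the features. Their bound degrades with the Asymmetric Feature Correlation (AFC) of the dataset. The AFC is large when some set of features is spread over the class but concentrated on a few points outside of it.

W\"aldchen~\cite{source} formalised the search for such a set as \textsc{Deceptive-Certificate-Selection} (DCS). By a reduction from \textsc{Densest-$k$-Subgraph}, he derived a conditional inapproximability factor of $m^{1/8-\epsilon}$, where $m$ is the number of certificates. He then asked for an approximation algorithm with a matching hardness bound, which would show how uninformative an efficient duo can make its certificates.

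\subsection{The Log-Density Threshold}

The log-density framework of Bhaskara et al.~\cite{bhaskara} predicts approximation ratios from planted random instances. For \textsc{Densest-$k$-Subgraph} on $n$ vertices it predicts $n^{1/4}$, and their algorithm attains $\cO(n^{1/4+\epsilon})$ on all graphs. Matching algorithms were later given for \textsc{Smallest-$m$-Edge-Subgraph}~\cite{cdk} and \textsc{Min-$k$-Union}~\cite{cdm}.

DCS combines two features that have resisted this programme. First, a certificate may occur in more than two out-class points, which leads to hypergraphs. For \textsc{Densest-$k$-Subhypergraph} of rank $r$, the predicted ratio is $n^{(r-1)/4}$, and it is supported by Sherali-Adams integrality gaps~\cite{cm}. Chlamt\'a\v{c} et al.~\cite{cdkkr} obtain $\cO(n^{0.697831+\epsilon})$ for $r=3$, which is the best published bound we know of, and leave it open to reach the prediction. Second, many certificates may serve the same in-class point, so a dense subhypergraph can be worthless. The same difficulty arises for \textsc{Red-Blue Set Cover}~\cite{cmv}.

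In this work we handle both features and reach the exponent $(r-1)/4$ for every fixed $r$. The algorithm builds a polynomial-size library of candidate sets. The analysis uses this library to describe an optimal solution at a sequence of resolutions, and averages one inequality over all of them. We borrow several ideas. Guessing a few vertices and propagating along low-degree ones comes from~\cite{bhaskara,cdm}. Counting minimal fragments comes from the work on sunflowers and expectation thresholds~\cite{alwz,parkpham}. We also use a recursive greedy procedure in the style of~\cite{charikar} and an energy-increment argument as in the regularity lemma~\cite{szemeredi}.

\section{Graph Theoretic Formulation}

We use the model of~\cite{source}.

\begin{definition}[Certificate-Selection Instance]
An instance is a graph on $D_1\cup C\cup D_{-1}$ in which every edge joins a certificate in $C$ to an in-class point in $D_1$ or an out-class point in $D_{-1}$. We write $N(\cdot)$ for neighbourhoods and $n=|D_{-1}|$. The instance has \emph{rank} $r$ if $|N(\phi)\cap D_{-1}|\le r$ for all $\phi\in C$.
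\end{definition}

The rank does not restrict the in-class degree of a certificate, or the number of certificates per datapoint.

\begin{definition}[Duo]
A duo consists of a prover $M:D_1\to C$ with $M(x)\in N(x)$ and a verifier $A:C\to\{-1,1\}$. Its \emph{completeness error} is the fraction of $x\in D_1$ with $A(M(x))=-1$. Its \emph{soundness error} is the fraction of $D_{-1}$ that is adjacent to some $\phi$ with $A(\phi)=1$.
\end{definition}

The precision of a certificate and the average precision of a prover are
\[
 \PR(\phi)=\frac{|N(\phi)\cap D_1|}{|N(\phi)|},\qquad \PR(M)=\frac1{|D_1|}\sum_{x\in D_1}\PR(M(x)).
\]

\subsection{Deceptive Certificate Selection}

Finding any duo within given error bounds is already $\mathsf{NP}$-hard. Indeed, with perfect completeness and one private out-class point per certificate, this is \textsc{Set Cover}. To separate the cost of deception from the cost of classification, we supply a working classifier with the input. In the hard instances of~\cite{source}, one with no errors at all is available.

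\begin{definition}[$\mathrm{DCS}_r$]\leavevmode
\begin{description}[nosep]
\item[Given:] An instance of rank $r$, bounds $\epsilon_c,\epsilon_s\in[0,1]$, and a reference duo with completeness error at most $\epsilon_c/2$ and soundness error at most $\epsilon_s/2$.
\item[Task:] Maximise $1-\PR(M)$ over all duos with errors at most $\epsilon_c$ and $\epsilon_s$.
\end{description}
\end{definition}

The core of this task is to choose the out-class points on which Arthur may be fooled. We isolate it as follows.

\begin{definition}[\textsc{Conjunctive Coverage} of rank $r$]\leavevmode
\begin{description}[nosep]
\item[Given:] A set $V$ of $n$ vertices, an integer budget $1\le s\le n$, a set of \emph{targets} with nonnegative weights, and a set $I$ of \emph{items}. An item $e=(b;e_1,\dots,e_r)$ consists of a target $b$ and $r$ vertices, not necessarily distinct. A set $B\subseteq V$ \emph{covers} $b$ if it contains all vertices of some item with target $b$.
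\item[Task:] Maximise the total weight of the covered targets over all $B$ with $|B|\le s$.
\end{description}
\end{definition}

\section{Approximability Bounds}

From now on, $\log$ denotes the logarithm to base $n$. For a budget $s$, put
\[
 \sigma=\log s,\qquad \bar\sigma=\min\{\sigma,1/2\},\qquad \theta=(r-1)\,\bar\sigma(1-\bar\sigma)\le\frac{r-1}{4}.
\]

\begin{theorem}\label{thm:main}
For all fixed $r\ge2$ and $\epsilon>0$, \textsc{Conjunctive Coverage} of rank $r$ has a randomised polynomial-time $\cO(n^{\theta+\epsilon})$-approximation.
\end{theorem}

We prove this in Sections~\ref{sec:alg} and~\ref{sec:analysis}. \textsc{Densest-$k$-Subhypergraph} asks for $k$ vertices that contain as many hyperedges as possible. It is the special case with one item per target.

\begin{corollary}
For all fixed $r\ge 2$ and $\epsilon>0$, \textsc{Densest-$k$-Subhypergraph} with hyperedges of size at most $r$ has a randomised polynomial-time $\cO(n^{(r-1)/4+\epsilon})$-approximation, also with weighted hyperedges.
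\end{corollary}

Our lower bound uses the following conjecture, which we read as including randomised algorithms. It is also assumed in~\cite{source,cmv}.

\begin{conjecture}[Hypergraph Dense-vs-Random~{\cite[Conjecture 1.5]{cdm}}]\label{conj}
Fix $r$ and $0<\beta<\alpha<r-1$, and let $k^{1+\beta}\le n^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes with high probability between the following $r$-uniform hypergraphs on $n$ vertices: a random one with edge probability $n^{\alpha-(r-1)}$, and an adversarial one whose densest $k$-vertex subhypergraph has average degree $k^\beta$.
\end{conjecture}

\begin{theorem}\label{thm:dcs}
Fix $r\ge2$ and $\epsilon>0$, and define $\theta$ from the budget $s=\lfloor\epsilon_s n\rfloor$, with $\theta=0$ if $s=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\mathrm{DCS}_r$ has a randomised polynomial-time $\cO(n^{\theta+\epsilon})$-approximation.
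\item Assume Conjecture~\ref{conj} and fix $\sigma\in(0,1/2]$. On instances with $s=\lfloor n^\sigma\rfloor$, no polynomial-time algorithm achieves the ratio $\cO(n^{(r-1)\sigma(1-\sigma)-\epsilon})$.
\end{enumerate}
In particular, under the conjecture, the optimal exponent for $\mathrm{DCS}_r$ is $(r-1)/4$.
\end{theorem}

We will twice use the fact that a solution can be \emph{shrunk}. If $r\le s_0\le|B|$, a uniformly random $s_0$-subset of $B$ keeps a given item inside $B$ with probability at least $(s_0/(r|B|))^r$. With probability $1-o(1)$, the best of polynomially many trials keeps at least half this fraction of the value of $B$.

\begin{proof}[Proof of Theorem~\ref{thm:dcs}]
(a) Let $v(\phi)=1-\PR(\phi)$ and $c=\lfloor\epsilon_c|D_1|\rfloor$. For $B\subseteq D_{-1}$, let $C_B$ be the set of certificates whose out-class neighbours all lie in $B$. If $s<2r$, we try every $B$ of size at most $s$, let Arthur accept $C_B$, and find the best feasible prover by sorting. So assume $s\ge2r$.

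Let $v_{\mathrm{rej}}$ be the sum of the $c$ largest numbers $\max_{\phi\in N(x)}v(\phi)$ over $x\in D_1$, and let
\[
 \mathrm{val}(B)=\sum_{x\in D_1}\max\bigl(\{0\}\cup\{v(\phi):\phi\in N(x)\cap C_B\}\bigr).
\]
By treating rejected and accepted points separately, we see that every feasible duo satisfies
\[
 |D_1|\,(1-\PR(M))\le v_{\mathrm{rej}}+\max_{|B|\le s}\mathrm{val}(B).
\]
The reference duo errs on at most $\lfloor c/2\rfloor$ in-class and $\lfloor s/2\rfloor$ out-class points. Changing its prover on the best $\lceil c/2\rceil$ points gives a feasible duo with $|D_1|(1-\PR(M))\ge v_{\mathrm{rej}}/2$.

Maximising $\mathrm{val}$ is an instance of \textsc{Conjunctive Coverage} on $V=D_{-1}$. To see this, let $v_1>\dots>v_d$ be the positive values of $v$ on $N(x)$, and let $v_{d+1}=0$. Create targets $(x,l)$ of weight $v_l-v_{l+1}$. Give $(x,l)$ one item for each $\phi\in N(x)$ with $v(\phi)\ge v_l$, listing the out-class neighbours of $\phi$. Apply Theorem~\ref{thm:main} and shrink the result to a set $B$ of size at most $\lceil s/2\rceil$, which loses a constant factor. Let the reference verifier also accept $C_B$, and let Merlin switch to his least precise certificate in $C_B$ whenever he has one. This duo is feasible and has $|D_1|(1-\PR(M))\ge\mathrm{val}(B)$. We return the better of the two duos.

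(b) We use the gadget of~\cite{source}. Given an $r$-uniform hypergraph with edge set $E$, let its vertices be the out-class points. For each hyperedge, add $r$ in-class points and two certificates $\phi^0,\phi^1$ adjacent to them, and join $\phi^1$ also to the vertices of the hyperedge. The precisions are $1$ and $1/2$. Set $\epsilon_c=0$ and $\epsilon_s=s/n$. The certificates $\phi^0$ form a reference duo without errors. A feasible duo yields $s$ vertices that contain at least $2|E|(1-\PR(M))$ hyperedges. Conversely, $s$ vertices that contain $l$ hyperedges yield a feasible duo with $1-\PR(M)=l/(2|E|)$.

Take $k=s$, $\alpha=(r-1)(1-\sigma)$ and $\beta=\alpha-\epsilon$, where we may assume $\epsilon<\alpha$. These parameters are admissible since $\sigma\le1/2$. In the random hypergraph, a fixed $s$-set contains at most $s$ hyperedges in expectation. By Chernoff's bound and a union bound, with high probability every $s$-set contains $\cO(s\ln n)$ hyperedges. In the dense case, the supposed algorithm finds an $s$-set with $\Omega(s^{1+\beta}n^{\epsilon-\sigma\alpha})=\Omega(sn^{\epsilon/2})$ hyperedges. It therefore distinguishes the two cases.
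\end{proof}

\section{The Algorithm}\label{sec:alg}

We may assume that $\epsilon\le1$, that $s\ge r$, and that $n$ is large in terms of $r$ and $\epsilon$, since small $s$ and small $n$ allow exhaustive search. We discard targets without items. We fix the constants
\[
 q=7r+1,\qquad L=\Bigl\lceil\frac{4(2q+1)}{\epsilon}\Bigr\rceil,\qquad \eta=\frac{\epsilon}{40rL},
\]
\[
 \omega=\frac{\eta}{2r(q+2)},\qquad K=(L+1)q+1,\qquad \xi=\frac{\omega\eta}{8K},
\]
and put $a=\theta+\epsilon/2$ and $s'=2s\ln^2n$.

\begin{proposition}\label{prop}
Suppose that all weights are one, that $|I|\le n^q$, and that the optimum is $k$. Given an integer $g$ with $s\le g\le kn^{-a-4\eta}$, a polynomial-time algorithm finds, with probability $1-o(1)$, at most $2rs'$ vertices that cover at least $g$ targets.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Proposition~\ref{prop}]
Normalise the total weight to one. There are $n^r$ tuples of vertices, so the optimum is at least $n^{-r}$. Draw $n^{6r+1}$ targets independently according to their weights, and treat them as distinct targets of equal weight. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the normalised value of each of the $2^n$ vertex sets changes by at most $n^{-3r}$. This error is negligible because $\theta+\epsilon\le r$. The new instance has at most $n^q$ items.

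Now try all $g\le n^q$. For $g<s$, take the vertices of $g$ items with distinct targets. For $g\ge s$, run the algorithm of Proposition~\ref{prop}. Shrinking the best result to size $s$ loses a factor $\cO(\ln^{2r}n)$. Since $a+4\eta<\theta+\epsilon$, the theorem follows.
\end{proof}

\subsection{Sampling and Greedy Selection}

A \emph{partial item of type} $S\subseteq[r]$ has the form $\psi=(b;(\psi_i)_{i\in S})$. We write $\psi_{S'}$ for its restriction to $S'\subseteq S$, which keeps the target. A \emph{family} is a set of partial items of a common type.

Take a family $F$ of type $S$, and for each $i\in S$ a set $Y_i\subseteq V$ and a rate $p_i\in(0,1]$. A \emph{sample} $Z=(Z_i)_{i\in S}$ puts each vertex of $Y_i$ into $Z_i$ with probability $p_i$, with all choices independent. Every $\psi\in F$ that has $\psi_i\in Y_i$ for all $i\in S$ leaves a \emph{fragment}, namely its restriction to $\{i:\psi_i\notin Z_i\}$. A fragment is \emph{minimal} if none of its proper restrictions is a fragment. A target is \emph{hit} if it has a fragment of empty type. Give a fragment of type $S'$ the weight $\prod_{i\in S'}p_i$, and let $W_b(Z)$ be the total weight of the distinct minimal fragments with target $b$.

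The next lemma is the counting argument of Park and Pham~\cite{parkpham} in our notation.

\begin{lemma}\label{lem:frag}
For every target $b$, we have $\mathbb E[W_b(Z)]\le2^r\,\mathbb P[b\text{ is hit}]$.
\end{lemma}

\begin{proof}
View samples, and partial items with target $b$, as sets of pairs $(i,y)$. Let $\psi$ be a minimal fragment for the outcome $z$, and put $z'=z\cup\psi$. The product of $\mathbb P[Z=z]$ and the weight of $\psi$ is at most $\mathbb P[Z=z']$. The set $z'$ contains a member of $F$ with target $b$. Fix one such member $\psi'$, depending only on $z'$. Its fragment $\psi'\setminus z$ is contained in $\psi$, and so equals $\psi$ by minimality. Hence $\psi\subseteq\psi'$ and $z=z'\setminus\psi$. Each $z'$ thus arises from at most $2^r$ pairs $(z,\psi)$, and $z'$ hits $b$.
\end{proof}

A \emph{pool} consists of $n^{5q}$ independent samples. If $|F|\le n^q$, then with probability $1-e^{-\Omega(\ln^2 n)}$ a pool has the following properties.
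\begin{enumerate}[label=(P\arabic*),nosep]
\item Every sample satisfies $|Z_i|\le(p_i|Y_i|+1)\ln^2n$ for all $i\in S$.
\item For every set $U$ of targets, some sample satisfies
\[
 \sum_{b\notin U}W_b(Z)\le1+2^r\,\bigl|\{b\notin U:b\text{ is hit}\}\bigr|.
\]
\end{enumerate}
Property (P1) follows from Chernoff's bound. For (P2), Lemma~\ref{lem:frag} and Hoeffding's inequality show that the pool average of $W_b-2^r\mathbf 1[b\text{ is hit}]$ is at most $n^{-q}$, simultaneously for all $b$. We then sum over $b\notin U$.

The second subroutine works on a tree. Let $\cY$ be a collection of vertex sets, and let $1=T_0\le T_1\le\dots\le T_r\le2n^q$ be powers of two. A \emph{node of depth} $l\in\{0,\dots,r\}$ is a tuple $v=(R_1,\dots,R_l)\in\cY^l$ with $|R_j|\le2s'/T_j$ for all $j\le l$. Its children are the nodes that extend it by one set.

\begin{lemma}\label{lem:greedy}
In time polynomial in $n$ and $|\cY|$, one can find either
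\begin{enumerate}[label=(\roman*),nosep]
\item at most $2rs'$ vertices that cover at least $g$ targets, or
\item for each node $v$ of each depth $l$, a set $U_v$ of fewer than $g/T_l$ targets, with the following property. Let $\bar U_v$ be the union of the sets $U_{v'}$ over all prefixes $v'$ of $v$, including the root and $v$. Then for every leaf $v=(R_1,\dots,R_r)$, all targets covered by $R_1\cup\dots\cup R_r$ lie in $\bar U_v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We define a procedure that takes a node $v$ of depth $l$ and a set $U$ of targets, and returns a set $U'$. We say that it \emph{succeeds} if $|U'|\ge g/T_l$. At a leaf, it returns the targets outside $U$ that are covered by $R_1\cup\dots\cup R_r$. At any other node, it starts with $U'=\emptyset$. As long as $|U'|<g/T_l$, it calls every child with the argument $U\cup U'$. If some call succeeds, it keeps one such call and adds the returned set to $U'$. Otherwise it stops.

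Each kept call adds at least $g/T_{l+1}$ new targets, so at most $T_{l+1}/T_l$ calls are kept. As the depth is constant, the running time is polynomial.

Call the root with $U=\emptyset$. If this succeeds, the tree of kept calls has at most $T_l$ nodes of depth $l$, and the union of their sets satisfies (i). If a call fails, then so does its last call to each child. Follow these last calls down from the root, and let $U_v$ be the set returned at $v$. The argument of the call at $v$ is the union of the sets of its proper prefixes, which gives (ii).
\end{proof}

\subsection{The Library}

The algorithm maintains a library, consisting of a collection $\cY$ of vertex sets and a collection $\cF$ of families. Initially, $\cY$ contains $V$ and all singletons, and $\cF=\{I\}$. It performs $\lceil2\xi^{-L}\rceil$ rounds of the following steps. Each step ranges over the library as it stands at the start of that step.

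\begin{enumerate}
\item For every $F\in\cF$ of type $S$, every $i\in S$, every $Y\in\cY$ and every integer $0\le d\le n^q$, let $H$ be the set of vertices that are the $i$-th coordinate of more than $d$ members of $F$. Add $H$ to $\cY$, and add to $\cF$ the families
\[
 \{\psi\in F:\psi_i\in Y\setminus H\}\qquad\text{and}\qquad\{\psi_{S\setminus\{i\}}:\psi\in F,\ \psi_i\in Y\}.
\]
\item For every $F\in\cF$ of type $S$, all $Y_i\in\cY$ and all powers of two $p_i\in[1/(2n),1]$, where $i\in S$, draw a pool. For each sample $Z$, add the sets $Z_i$ to $\cY$. For each sample and each $S'\subseteq S$, add the family of minimal fragments of type $S'$ to $\cF$.
\item Apply Lemma~\ref{lem:greedy} for every choice of $T_1,\dots,T_r$. In case (i), stop and return the solution. In case (ii), for every node $v$ and every $F\in\cF$, add to $\cF$ the family of members of $F$ whose targets lie outside $\bar U_v$.
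\end{enumerate}

Each round enlarges the library at most polynomially, and the number of rounds is constant. The algorithm therefore runs in polynomial time. No family has more than $|I|\le n^q$ members, so with probability $1-o(1)$ all pools satisfy (P1) and (P2).

\section{Analysis}\label{sec:analysis}

To prove Proposition~\ref{prop}, suppose that all pools satisfy (P1) and (P2), but that case (i) never occurs. We derive a contradiction. Fix a set $I^*$ of $k$ items with distinct targets whose vertices all lie in one set of size at most $s$.

The idea is to split a large part of $I^*$ into cells, and to describe each cell by a small family from the library. More cells allow smaller families. We optimise this trade-off at a sequence of exchange rates. Optimality then limits how fast the candidate lists for single coordinates can shrink, whereas the failure of the algorithm forces these lists to be long.

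\subsection{States and Chains}

For a partition $\cP$ of a nonempty set $X\subseteq I^*$, define
\[
 \chi_i(\cP)=\sum_{P\in\cP}\bigl|\{e_i:e\in P\}\bigr|,\qquad \tau(\cP)=\max\{1,|\cP|n^{-a}\}.
\]
One should think of $\tau(\cP)$ as the number of cells that a solution must serve to reach an $n^{-a}$ fraction of the optimum. We have $|\cP|\le\chi_i(\cP)\le s|\cP|$. Both $\chi_i$ and $\tau$ can only increase under refinement, and can only decrease under restriction to a subset of $X$. Coordinate $i$ is \emph{affordable} at $\cP$ if $\chi_i(\cP)\le sn^a$.

\begin{definition}[State]
A state on $X$ consists of a partition $\cP$ of $X$, a set $S\subseteq[r]$ of \emph{open} coordinates, numbers $f\in[0,q]$ and $\lambda^i\in[0,1]$ for $i\in S$, and the following data. All families and vertex sets are taken from the library.
\begin{enumerate}[label=(S\arabic*),nosep]
\item Each cell $P$ has a family $F_P$ of type $S$ with $|F_P|\le n^f$, and lists $Y^i_P\subseteq V$ with $|Y_P^i|\le n^{\lambda^i}$ for $i\in S$. Every $e\in P$ satisfies $e_S\in F_P$ and $e_i\in Y^i_P$ for $i\in S$.
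\item Each $i\notin S$ has a coarsening $\cQ_i$ of $\cP$, and sets $R^i_Q\subseteq V$ with $|R^i_Q|\le s'/\tau(\cQ_i)$ for $Q\in\cQ_i$. The partitions $\cQ_i$ are totally ordered by refinement. We write $R^i_P=R^i_Q$ when $P\subseteq Q$.
\item Every member of $F_P$ is the restriction of an item $e\in I$ with $e_i\in R^i_P$ for all $i\notin S$.
\end{enumerate}
We put $u=\log|\cP|$, and $h^i=\log\chi_i(\cP)-u\in[0,\sigma]$ for $i\in S$.
\end{definition}

The item in (S3) need not belong to $I^*$. Restricting a state to a nonempty subset of $X$, and dropping empty cells, gives a state with the same $f$ and $\lambda^i$. The \emph{trivial state} has one cell, $S=[r]$, the family $I$, the lists $V$, $f=q$ and $\lambda^i=1$.

\begin{definition}[Chain]
A chain is a sequence of states $\Sigma_1,\dots,\Sigma_{L-1}$ on a common set $X$. Writing a subscript $j$ for the data of $\Sigma_j$, we require of consecutive states that
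\begin{enumerate}[label=(C\arabic*),nosep]
\item $\cP_{j+1}$ refines $\cP_j$, $S_{j+1}\subseteq S_j$, and $\lambda^i_{j+1}\le\lambda^i_j$ for $i\in S_{j+1}$;
\item every $i\in S_j\setminus S_{j+1}$ is affordable at $\cP_j$.
\end{enumerate}
\end{definition}

Let $w_j=j/L$. The potential of a chain is
\[
 \Phi=\log\frac{k}{|X|}+\sum_{j=1}^{L-1}\xi^j\,\Phi_j(\Sigma_j),\qquad\text{where}\quad
 \Phi_j(\Sigma)=f+\frac{u}{w_j}+\omega\sum_{i\in S}\bigl(1+\lambda^i+\log\chi_i(\cP)\bigr).
\]
The term with $\omega$ only breaks ties, and lies in $[0,\eta/2]$. We have $0\le\Phi_j\le K$, and restriction does not increase $\Phi_j$.

Consider the infimum of $\Phi$ over all chains available after $\nu$ rounds. It is nonnegative and nonincreasing in $\nu$. For $\nu=0$ it is at most $2K\xi<1$, as the trivial states on $I^*$ show. So in some round $\nu+1$ it drops by at most $\xi^L/2$. \emph{We fix a chain, available after $\nu$ rounds, whose potential is within $\xi^L$ of the infimum after $\nu+1$ rounds.} It satisfies
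\begin{equation}\label{eq:large}
 \log(k/|X|)\le3K\xi\le\eta,\qquad\text{and hence}\qquad |X|\ge gn^{a+3\eta}.
\end{equation}

A \emph{replacement at $j$} is a state $\Sigma$ on a set $X'\subseteq X$ with $|X'|\ge2^{-r-3}|X|$ that is available after $\nu+1$ rounds. If $j>1$, it must also satisfy (C1) and (C2) as a successor of the restriction of $\Sigma_{j-1}$ to $X'$.

\begin{lemma}\label{lem:stable}
Every replacement $\Sigma$ at $j$ satisfies $\Phi_j(\Sigma)\ge\Phi_j(\Sigma_j)-\omega\eta/2$. In particular, its parameters satisfy
\begin{equation}\label{eq:stable}
 f_j+u_j/w_j\le f+u/w_j+\eta.
\end{equation}
\end{lemma}

\begin{proof}
Restrict $\Sigma_1,\dots,\Sigma_{j-1}$ to $X'$, and put $\Sigma$ in all positions from $j$ on. This is a chain. For large $n$ we have $\log(|X|/|X'|)\le\xi^L$. Comparing the two potentials gives
\[
 \xi^j\bigl(\Phi_j(\Sigma_j)-\Phi_j(\Sigma)\bigr)\le2\xi^L+K\sum_{l>j}\xi^l\le4K\xi^{j+1}=\xi^j\,\omega\eta/2.\qedhere
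\]
\end{proof}

Since all families have size at most $n^q$, we may apply~\eqref{eq:stable} with any valid size bound $f$, even one that exceeds $q$.

We extend the notation to a final position $L$. Let $\cP_L$ be the partition of $X$ into singletons, $u_L=\log|X|$, $f_L=0$ and $S_L=S_{L-1}$. We set $\lambda^i_j=h^i_j=0$ whenever $j=L$ or $i\notin S_j$. Then $\lambda^i_j$ is nonincreasing in $j$ for every $i$.

\subsection{Consequences of Optimality}

The first lemma says that additional cells are paid for by smaller families.

\begin{lemma}\label{lem:cells}
We have $u_1\le(q+1)/L$, and $u_{j+1}-u_j\le w_{j+1}(f_j-f_{j+1})+\eta$ for $1\le j<L$.
\end{lemma}

\begin{proof}
The trivial state is a replacement at $1$, and $\Sigma_j$ is a replacement at $j+1$ for $j\le L-2$. Both cases follow from~\eqref{eq:stable}. For $j=L-1$, note that $|X|\le|\cP_j|n^{f_j}$, because the items of $X$ have distinct targets.
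\end{proof}

The second lemma says that a list can shrink only if the set of values that the optimum uses in a cell shrinks too. Otherwise, a few short lists would already serve much of the coarser partition.

\begin{lemma}\label{lem:lists}
For all $i\in[r]$ and $1\le j<L$, we have $w_j(\lambda^i_j-\lambda^i_{j+1})\le h^i_j-h^i_{j+1}+4\eta$.
\end{lemma}

\begin{proof}
This is trivial for $i\notin S_j$, so let $i\in S_j$. If $j+1<L$ and $i\in S_{j+1}$, let $\cP^+=\cP_{j+1}$, and let $Y^+_Q$ be the lists of $\Sigma_{j+1}$ for coordinate $i$. Otherwise, let $\cP^+$ consist of the singletons $Q=\{e\}$, with $Y^+_Q=\{e_i\}$. In both cases,
\[
 \log|Y_Q^+|\le\lambda^i_{j+1}\qquad\text{and}\qquad\log\chi_i(\cP^+)=\log|\cP^+|+h^i_{j+1}.
\]
Put $d=n^{f_j-\lambda^i_j+\eta}$ and $\mu=n^{-\eta}\chi_i(\cP^+)/\chi_i(\cP_j)$. Consider $e\in P\in\cP_j$. We call $e$ \emph{heavy} if more than $d$ members of $F_P$ have $i$-th coordinate $e_i$. A cell $Q\in\cP^+$ \emph{serves} $e$ if $Q\subseteq P$ and some item of $Q$ has $i$-th coordinate $e_i$. We call $e$ \emph{rare} if fewer than $\mu$ cells serve it.

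Fewer than $|X|/4$ items are heavy. Otherwise, restrict $\Sigma_j$ to them, and replace each list $Y^i_P$ by the set $H$ that Step~1 creates from $F_P$ and $\lfloor d\rfloor$. It has size at most $n^{f_j}/d=n^{\lambda^i_j-\eta}$. This replacement lowers $\Phi_j$ by at least $\omega\eta$, contrary to Lemma~\ref{lem:stable}.

Fewer than $|X|/4$ items are rare. Indeed, restricting $\cP^+$ to the rare items reduces $\chi_i$ to at most $\mu\chi_i(\cP_j)=n^{-\eta}\chi_i(\cP^+)$. If $\cP^+$ consists of singletons, there are thus at most $n^{-\eta}|X|$ rare items. If $\cP^+=\cP_{j+1}$ with $j+1<L$, then $|X|/4$ rare items would give a replacement that lowers $\Phi_{j+1}$ by at least $\omega\eta$.

Now select each cell of $\cP^+$ independently with probability $\min\{1,1/\mu\}$. Let $X'$ be the set of items that are not heavy and are served by a selected cell. An item that is neither heavy nor rare lies in $X'$ with probability at least $1/2$. So $\mathbb E|X'|\ge|X|/4$, and $|X'|\ge|X|/8$ holds with probability at least $1/8$. By Markov's inequality, some outcome has $|X'|\ge|X|/8$ and selects at most $16|\cP^+|/\mu$ cells.

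Partition $X'$ by assigning each item to a selected cell that serves it. This refines the restriction of $\cP_j$, and its parameter $u$ satisfies
\[
 u\le\log\bigl(16|\cP^+|/\mu\bigr)\le u_j+h^i_j-h^i_{j+1}+2\eta.
\]
To the part assigned to $Q\subseteq P$, give the family of all $\psi\in F_P$ for which $\psi_i$ lies in $Y^+_Q$ and is the $i$-th coordinate of at most $d$ members of $F_P$. Step~1 creates this family. It contains the restrictions of all items of the part, and it has at most $d\,|Y^+_Q|$ members. All other data are inherited from $\Sigma_j$. We obtain a replacement at $j$ with
\[
 f=f_j-(\lambda^i_j-\lambda^i_{j+1})+\eta.
\]
Substituting $u$ and $f$ into~\eqref{eq:stable} and multiplying by $w_j\le1$ proves the claim.
\end{proof}

\subsection{Consequences of Failure}

For $1\le j\le L$, define
\[
 \Gamma_j=\sum_{i=1}^r(\lambda^i_j-h^i_j)-\bigl(f_j+u_j-\log|X|\bigr).
\]
The sum measures by how much the lists exceed the sets of values that the optimum uses. The bracket measures the same excess for the families. Note that $\Gamma_L=0$.

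\begin{lemma}\label{lem:fail}
Let $j<L$, and suppose that every $i\in S_j$ is affordable at $\cP_j$. Then $S_j\ne\emptyset$, and every $i\in S_j$ satisfies
\[
 (u_j+h^i_j-\sigma)+\Gamma_j\ge a.
\]
\end{lemma}

\begin{proof}
We omit the subscript $j$ from the data of the state. Put $\tau=\tau(\cP)$, $t=\log\tau$, and $\pi_i=\lambda^i+t-\sigma$ for $i\in S$. Affordability at $\cP$ implies affordability at all coarser partitions, so closing coordinates of $S$ in a replacement at $j$ never violates (C2).

\emph{All $\pi_i$ are positive.} If $\pi_i\le0$, then $|Y^i_P|\le s/\tau$. We can then close coordinate $i$ by setting $\cQ_i=\cP$ and $R^i_P=Y^i_P$, and by replacing $F_P$ with the family $\{\psi_{S\setminus\{i\}}:\psi\in F_P,\ \psi_i\in Y_P^i\}$ from Step~1. This lowers $\Phi_j$ by at least $\omega$, contrary to Lemma~\ref{lem:stable}.

\emph{The greedy procedure removes few optimal targets.} List the closed coordinates as $i_1,\dots,i_c$, from the coarsest partition $\cQ_{i}$ to the finest. For $l\le c$, let $T_l$ be $\tau(\cQ_{i_l})$ rounded up to a power of two. For $c<l\le r$, let $T_l$ be $\tau$ rounded up to a power of two. Consider the sets $U_v$ that Step~3 of round $\nu+1$ computes for these numbers. By (S2), each $P\in\cP$ defines a node $v(P)=(R^{i_1}_P,\dots,R^{i_c}_P)$. We write $U_P=\bar U_{v(P)}$.

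The prefix of $v(P)$ of depth $l\ge1$ depends only on the cell of $\cQ_{i_l}$ that contains $P$. So there are at most $|\cQ_{i_l}|\le n^aT_l$ such prefixes. Together with~\eqref{eq:large}, this gives
\[
 \Bigl|\bigcup_{P}U_P\Bigr|\le(r+1)\,gn^a\le|X|/2.
\]
Hence at least half of the items \emph{survive}, meaning that their target lies outside the set $U_P$ of their cell. If $S$ were empty, then $v(P)$ would be a leaf. By (S3) it would cover all targets of $P$, and no item would survive. Thus $S\ne\emptyset$. Affordability now gives $|\cP|\le sn^a$, so $\tau\le s\le g$ and $\pi_i\le1$.

\emph{Some sample leaves few fragments.} For $i\in S$, let $p_i$ be $n^{-\pi_i}$ rounded down to a power of two. For each $P$, consider the pool drawn in round $\nu+1$ for $F_P$, the lists $Y^i_P$ and these rates. Since $p_i|Y^i_P|\le s/\tau$ and $s/\tau\ge1$, property (P1) gives $|Z_i|\le s'/\tau$. Appending the sets $Z_i$ to $v(P)$ therefore gives a leaf. By (S3), this leaf covers every target that $Z$ hits. By Lemma~\ref{lem:greedy}(ii), each sample thus hits at most $rg/\tau$ targets outside $U_P$. By (P2), we can fix a sample $Z^P$ with
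\[
 \sum_{b\notin U_P}W_b(Z^P)\le(r2^r+1)\,g/\tau.
\]

\emph{The fragments form a replacement.} By (S1), every $e\in P$ leaves a fragment for $Z^P$, so some restriction of $e$ is a minimal fragment. Choose a type $S'\subseteq S$ that occurs in this way for at least $2^{-r-1}|X|$ surviving items, and restrict to these items. Let the new family of $P$ consist of the minimal fragments of type $S'$ with target outside $U_P$. Steps~2 and~3 create it. Close each $i\in S\setminus S'$, with $\cQ_i$ the restriction of $\cP$ and $R^i_P=Z^P_i$. Condition (S3) is preserved, because the coordinates that a fragment omits lie in the sample.

Every fragment has weight at least $\prod_{i\in S}p_i$. For large $n$, the new families therefore have logarithmic size at most $\log g-t+\sum_{i\in S}\pi_i+\eta$. The number of cells has not grown. Using~\eqref{eq:stable} and then~\eqref{eq:large}, we get
\[
 f+u-\log|X|\le(u-t)-a+\sum_{i\in S}\pi_i.
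\]
Finally, we have $u-t=\min\{u,a\}$ and
\[
 \pi_i=(\lambda^i-h^i)+\bigl[(u+h^i-\sigma)-\min\{u,a\}\bigr].
\]
Each square bracket is nonpositive, since $h^i\le\sigma$ and $i$ is affordable. Keeping one of these brackets and dropping the others proves the claim.
\end{proof}

\subsection{Averaging over the Chain}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:fail} shows that $S_L=S_{L-1}$ is nonempty. No coordinate is affordable at $\cP_L$, because $|X|>sn^a$ by~\eqref{eq:large}. Let $j_0$ be the first position at which some $i^*\in S_{j_0}$ is not affordable at $\cP_{j_0}$. This coordinate remains unaffordable under refinement, so (C1) and (C2) imply that $i^*\in S_j$ for all $j$. Put
\[
 z_j=u_j+h^{i^*}_j-\sigma.
\]
For $j\ge j_0$ we have $z_j>a$. For $j<j_0$, Lemma~\ref{lem:fail} gives $z_j+\Gamma_j\ge a$. Let $J\ge j_0$ be the first position with $\Gamma_J\le0$, which exists since $\Gamma_L=0$. Then
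\[
 z_j+\Gamma_j-\Gamma_J\ge a\qquad\text{for all }j\le J.
\]
We average this inequality over the positions $\min\{j,J\}$ for $j=1,\dots,L$. Summation by parts yields
\begin{equation}\label{eq:avg}
 a\le z_1+\sum_{j<J}\Bigl[(1-w_j)(z_{j+1}-z_j)+w_j(\Gamma_j-\Gamma_{j+1})\Bigr].
\end{equation}
Write $\ell^i_j=\lambda^i_j-\lambda^i_{j+1}\ge0$ and $\delta^i_j=h^i_j-h^i_{j+1}$. The $j$-th summand of~\eqref{eq:avg} equals
\[
 \bigl[u_{j+1}-u_j-w_j(f_j-f_{j+1})\bigr]+\bigl[w_j\ell^{i^*}_j-\delta^{i^*}_j\bigr]+\sum_{i\ne i^*}w_j\bigl(\ell^i_j-\delta^i_j\bigr).
\]
By Lemma~\ref{lem:cells}, the first bracket is at most $(f_j-f_{j+1})/L+\eta$. By Lemma~\ref{lem:lists}, the second bracket is at most $4\eta$, and each remaining term is at most $w_j(1-w_j)\ell^i_j+4\eta$. We also have $z_1\le u_1\le(q+1)/L$ and $f_1-f_J\le q$. Therefore
\begin{equation}\label{eq:sum}
 a\le\frac{2q+1}{L}+(4r+1)L\eta+\sum_{i\ne i^*}\sum_{j<J}w_j(1-w_j)\,\ell^i_j.
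\end{equation}
For each $i$ we have $\sum_{j<J}\ell^i_j\le1$, and summing Lemma~\ref{lem:lists} gives $\sum_{j<J}w_j\ell^i_j\le\sigma+4L\eta$. The tangent bound $w(1-w)\le\bar\sigma^2+(1-2\bar\sigma)w$ now shows that
\[
 \sum_{j<J}w_j(1-w_j)\,\ell^i_j\le\bar\sigma^2+(1-2\bar\sigma)(\sigma+4L\eta)\le\bar\sigma(1-\bar\sigma)+4L\eta.
\]
Inserting this into~\eqref{eq:sum} for the $r-1$ coordinates $i\ne i^*$, we obtain
\[
 a\le\theta+\frac{2q+1}{L}+8rL\eta\le\theta+\frac\epsilon4+\frac\epsilon5.
\]
This contradicts $a=\theta+\epsilon/2$. Hence case (i) of Lemma~\ref{lem:greedy} occurs in some round, and the algorithm returns the required set.
\end{proof}

\section{Discussion and Outlook}

Theorem~\ref{thm:dcs} measures the protection that the hardness of DCS gives an auditor on datasets of bounded rank. Let $\PR^*$ be the lowest average precision of a feasible duo. An efficient duo can always achieve
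\[
 1-\PR(M)\ge\Omega\bigl(n^{-\theta-\epsilon}\bigr)\,(1-\PR^*),
\]
however the certificates are arranged. For $s\le\sqrt n$, no hardness reduction can therefore improve on the exponent that Dense-vs-Random instances already give, unless it starts from a problem that has a randomised polynomial-time algorithm.

The result has limits. The lower bound rests on Conjecture~\ref{conj}, whereas~\cite{source} hoped for $\mathsf{NP}$-hardness. For a prescribed budget $s=n^\sigma$ with $\sigma>1/2$, we do not claim that $\theta$ is optimal. The rank must be constant. The degree of the running time grows extremely fast with $r$ and $1/\epsilon$, so the algorithm locates a complexity threshold and is not a practical attack.

The minimisation problems remain open, in which the coverage is prescribed and the number of vertices is to be approximated in terms of $n$. It would also be interesting to replace the single budget by one choice per variable, as in constraint satisfaction problems. Our proof does not cover this, since Lemma~\ref{lem:fail} may spend more vertices on a cell than the optimum does.

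\section{Conclusion}

We gave a polynomial-time algorithm that turns a working interactive classifier into a deceptive one. When each certificate occurs in at most $r$ out-class points, it loses a factor $\cO(n^{(r-1)/4+\epsilon})$ against the most deceptive duo, and this exponent is optimal under the Hypergraph Dense-vs-Random conjecture. The same algorithm attains the log-density threshold for \textsc{Densest-$k$-Subhypergraph} of every fixed rank.

\end{document}
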